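\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\epr}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{\bf Convex aggregation of kernel density estimators in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex aggregation of $M$ kernel density estimators under the $L_1$ risk, with no assumption on the density. For general estimators the price of convex aggregation is $\sqrt{M/n}$. We show that for kernel estimators it is logarithmic in $M$. If the kernels have bounded $L_1$ norms, our aggregate attains the risk of the best convex combination up to a constant factor and a remainder of order $n^{-1/2+\eps}\log M$. If the kernels are probability densities and $\log M\le n^{1/3}$, the remainder is of order $\sqrt{(\log M)^{1+\eps}/n}$, and the exponent $1+\eps$ cannot be replaced by one smaller than $1$. The constants depend only on $\eps>0$ and on the bound on the norms. As an application, one estimator on $\R^d$ is asymptotically within a constant factor of the best of \emph{all} probability kernels, uniformly over densities whose tails and $L_1$ modulus of continuity decay at a logarithmic rate of order $\gamma>2$. On the line this is impossible for $\gamma<2$.
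\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with unknown density $p$ on $G=\R^d$. Up to Section~\ref{s4} inclusive, $G$ may be any second countable locally compact abelian group with its Haar measure, for instance a torus or $\{0,1\}^d$. We measure the quality of an estimator $\hat p$ by
$$
R_n(\hat p,p)=E\|\hat p-p\|_1 .
$$
A \emph{kernel} is any real function $K\in L_1(G)$, and a \emph{probability kernel} is a kernel that is a probability density. The corresponding estimator is
$$
K*P_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),
$$
where $P_n$ is the empirical measure. The bandwidth, if there is one, is part of $K$. We write $R_n(K,p)$ for the risk of $K*P_n$.

Given kernels $K_1,\dots,K_M$, $M\ge2$, put
$$
K_\lambda=\sum_{j=1}^M\lambda_jK_j,\qquad
r_n(p)=\min_{\lambda\in\Lambda^M}R_n(K_\lambda,p),
$$
where $\Lambda^M=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$. We study two problems.

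\begin{enumerate}
\item {\bf Problem (C): convex aggregation of kernel estimators.} Find an estimator $\tilde p_n$, called an aggregate, such that
\begin{equation}\label{C}
R_n(\tilde p_n,p)\le C\,r_n(p)+\Delta_{n,M}
\end{equation}
for \emph{every} density $p$. Here $C$ should not depend on $n,M,p$, and the remainder $\Delta_{n,M}$ should be as small as possible.
\item {\bf Problem (K): free choice of the kernel.} Find an estimator whose risk is at most a constant multiple of $\inf_KR_n(K,p)$, the infimum being over all probability kernels, for a class of densities that is as large as possible.
\end{enumerate}

Aggregation problems and their optimal rates were introduced for regression by Nemirovski (2000) and Tsybakov (2003). For bounded densities and the squared $L_2$ loss, Rigollet and Tsybakov (2007) proved that convex aggregation of arbitrary functions costs $M/n$. They applied this to kernel estimators with several bandwidths and kernels, with a remainder proportional to the number of candidates. Convex aggregation in $L_1$ was treated by Birg\'e (2006), and the minimum distance method of Devroye and Lugosi (2001) gives \eqref{C} with $\Delta_{n,M}$ of order $\sqrt{M/n}$. For general candidates this order is optimal in the whole range $M\le n$, as is seen from $M$ fixed densities with disjoint supports. In particular, Maurey's sampling argument, which improves the $L_2$ rate for bounded candidates when $M>\sqrt n$, has no general counterpart in $L_1$. By contrast, selection of one of the $M$ candidates costs only $\sqrt{\log M/n}$.

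For kernel estimators, Devroye and Lugosi (1996, 1997) showed that the bandwidth can be selected within a constant factor of the $L_1$ optimum for every density. Their book extends this to families of kernels of bounded combinatorial complexity. Goldenshluger and Lepski (2011) used commutativity of convolution to select multivariate bandwidths under $L_s$ losses. Under quadratic loss, more is known about other structured families: blockwise Fourier multipliers [Efromovich (2008)], filters of small $\ell_2$ norm [Juditsky and Nemirovski (2009), Harchaoui et al.\ (2018)] and affine estimators [Bellec (2018)]. For the last family, Peng (2026) proved that convex aggregation with leading constant one is as hard as for fixed functions. We know of no earlier bound of the form \eqref{C}, for arbitrary kernels, whose remainder grows more slowly than a power of $M$.

We show that the convolution structure alone makes the price logarithmic. If $\|K_j\|_1\le A$, then \eqref{C} holds with $\Delta_{n,M}=Cn^{-1/2+\eps}\log M$ and $C=C(A,\eps)$. For probability kernels and $\log M\le n^{1/3}$, it holds with
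$$
\Delta_{n,M}=C\sqrt{(\log M)^{1+\eps}/n},\qquad C=C(\eps).
$$
Thus the whole convex hull costs almost as little as its $M$ vertices. The density need not be bounded or smooth, the kernels need not be bounded, symmetric or localized, and the constants do not depend on the dimension. On $\R^d$ the remainder can be dropped for probability kernels when $\log M\le n^\kappa$, $\kappa<1/5$. Since so many kernels are allowed, we can take them to be narrow bumps at the points of a very fine grid. This solves Problem (K) under logarithmic conditions on $p$, and identifies the critical order of these conditions when $d=1$.

The proofs do not approximate the best kernel $K$ in $L_1$, which could take a number of candidates exponential in $M$. We approximate only its Fourier transform, by that of a kernel $H$ from a small family. The estimator $H*P_n$ may be poor, but a fixed polynomial in $H$, with convolution as the product, corrects it up to a term that is very small in $L_2$. To convert this into an $L_1$ bound for an arbitrary density, we show that a kernel with small risk cannot be much taller than the density it estimates.

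The leading constants that we obtain are large. The aggregates are densities, but in general not convex combinations of the initial estimators. They use sample splitting and exhaustive search, and we make no claim of computational efficiency.

Section~\ref{s2} constructs the small families of kernels. Sections~\ref{s3} and~\ref{s4} prove the oracle inequalities for signed kernels and for probability kernels. Lower bounds are given in Section~\ref{s5}, and Problem (K) is treated in Section~\ref{s6}. The letter $C$ denotes positive constants that may change from line to line.

\section{Small families of kernels}\label{s2}

Throughout, $A\ge1$ and $\|K_j\|_1\le A$ for all $j$. We write $|S|$ for the Haar measure of $S$, $P$ for the law of $X_1$, and $\xi_n=P_n-P$. For a measure, $\|\cdot\|_1$ is the total variation norm. The Fourier transform is denoted by $\cF$, and the dual group carries the measure that makes $\cF$ an isometry of $L_2$.

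By Jensen's inequality,
\begin{equation}\label{bv}
\|K*p-p\|_1\le R_n(K,p),\qquad E\|K*\xi_n\|_1\le2R_n(K,p).
\end{equation}
The same inequality shows that $R_n(K,p)$ is nonincreasing in $n$ and that $nE\|K*\xi_n\|_1$ is nondecreasing. Hence
\begin{equation}\label{size}
R_n(K,p)\le R_m(K,p)\le3(n/m)R_n(K,p),\qquad m\le n.
\end{equation}
Coupling two samples observation by observation gives, for any densities $p,q$,
\begin{equation}\label{lip}
|R_n(K,p)-R_n(K,q)|\le(1+\|K\|_1)\|p-q\|_1 .
\end{equation}

Our first lemma compares the large values of $K$ with the small values of $p$. It will replace all assumptions on the density. Set
$$
\alpha_K(t)=\int_{\{|K|>t\}}|K|,\qquad \beta_p(\tau)=\int_{\{p\le\tau\}}p .
$$

\begin{lemma}\label{height}
Let $\|K\|_1\le A$ and $\rho\ge\max\{R_n(K,p),n^{-1/2}\}$. Then for all $t,\tau>0$,
$$
\alpha_K(t)\,\beta_p(\tau)\le7A\rho\sqrt{1+nA\tau/t}.
$$
\end{lemma}
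\pf Fix $x\in G$ and put
$$
Y_i=K(x-X_i)-K*p(x),\qquad
Z_i=|K(x-X_i)|\,\ind\{|K(x-X_i)|>t,\ p(X_i)\le\tau\}.
$$
Since $|\{|K|>t\}|\le A/t$, the event $Z_i\ne0$ has probability at most $A\tau/t$. Let $N_i$ be the number of indices $l\ne i$ with $Z_l\neq0$. It is independent of $Z_i$. The Cauchy--Schwarz and Jensen inequalities give
$$
E\Big(\sum_iZ_i^2\Big)^{1/2}\ge\sum_iE\frac{Z_i}{\sqrt{1+N_i}}
\ge\frac{nEZ_1}{\sqrt{1+nA\tau/t}}.
$$
On the other hand $Z_i\le|Y_i|+|K*p(x)|$. By Khintchine's inequality and symmetrization, the left side is therefore at most $2\sqrt2\,E|\sum_iY_i|+\sqrt n\,|K*p(x)|$. Integrate over $x$ and divide by $n$. We have $\int EZ_1\,dx=\alpha_K(t)\beta_p(\tau)$, while by \eqref{bv} the upper bound becomes at most $4\sqrt2\rho+An^{-1/2}\le7A\rho$.
\epr

Next, fix an integer $k\ge1$ and let
$$
Q(z)=\sum_{i=k+3}^{2k+5}\binom{2k+5}{i}z^i(1-z)^{2k+5-i}.
$$
Then $z^{k+3}$ divides $Q$ and $(1-z)^{k+3}$ divides $1-Q$. For a kernel $H$, define the kernel $Q(H)$ by replacing $z^i$ with the convolution power $H^{*i}$. Such polynomials were used by Kaiser and Hamming (1977) to sharpen digital filters. Convolving an oracle filter with itself is also a basic step in Juditsky and Nemirovski (2009).

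\begin{lemma}\label{algebra}
Let $\|K\|_1,\|H\|_1\le A$, and put $F_W=W^{*2}*(K-H)^{*k}$ for $W\in\{K,H\}$. There are nonrandom signed measures $U_1,\dots,U_4$ with $\|U_i\|_1\le C(A,k)$ such that
\begin{equation}\label{identity}
\begin{split}
Q(H)*P_n-p={}&U_1*K*\xi_n+U_2*(K*p-p)\\
&+U_3*F_H*H*\xi_n+U_4*F_K*(H*p-p).
\end{split}
\end{equation}
\end{lemma}
\pf The left side equals $Q(H)*\xi_n+(Q(H)*p-p)$. In the polynomial ring $\R[y,z]$,
\begin{align*}
z^{k+3}&\equiv(-1)^kz^2(y-z)^k\,z \pmod{y},\\
(1-z)^{k+1}&\equiv y^2(y-z)^k(1-z)\pmod{1-y}.
\end{align*}
Multiply the first relation by $Q(z)/z^{k+3}$ and the second by $(1-Q(z))/(1-z)^{k+1}$. Substitute $y=K$ and $z=H$ in the commutative algebra of finite measures, and apply the results to $\xi_n$ and $p$ respectively. This gives \eqref{identity}, where each $U_i$ is a polynomial in $K,H$ with coefficients depending only on $k$.
\epr

The first two terms of \eqref{identity} are controlled by the risk of $K$. We now show that few kernels $H$ are needed to make $F_K$ and $F_H$ small. The counting argument uses the sparse approximation by Gibbs densities from Lee's (2017) proof of a lemma of Chang (2002), together with the sampling device of Dudley (1978).

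\begin{lemma}\label{net}
Let $t>0$, $\eta,\delta\in(0,1]$, $\Gamma\ge3$, and let $\mu$ be a probability density. Let $\cK\subset\{K_\lambda:\lambda\in\Lambda^M\}$ be a nonempty set such that
\begin{equation}\label{dom}
\alpha_K(t)\le\eta,\qquad\int_{\{|K|>\Gamma\mu\}}|K|\le\eta,\qquad\forall\,K\in\cK .
\end{equation}
Then there is a set $\cN\subset\cK$ satisfying
\begin{equation}\label{card}
\log{\rm card}(\cN)\le C\,\frac{\log\Gamma}{\delta^2}\,\log\frac{2M\log\Gamma}{\eta\delta}
\end{equation}
with the following property. For every $K\in\cK$ there is $H\in\cN$ such that, for both $W=K$ and $W=H$,
\begin{equation}\label{split}
F_W=f+g,\qquad\|f\|_1\le C\eta,\qquad\|g\|_2\le C\delta^k\sqrt t .
\end{equation}
The constant $C$ depends only on $A$ and $k$.
\end{lemma}
\pf Let $\bar K=\sum_j|K_j|$ and $S=\{\bar K\le tMA/\eta\}$. Then $|G\setminus S|\le\eta/t$. For $W\in\cK$ consider three truncations,
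$$
W^{(1)}=W\ind\{|W|\le t\},\qquad W^{(2)}=W\ind_S,\qquad W^\circ=W\ind\{|W|\le\Gamma\mu\}.
$$
Each is within $2\eta$ of $W$ in $L_1$. Let $\nu$ be the measure on the dual group with density $\sum_j|\cF[K_j\ind_S]|^2$. This density dominates $|\cF[W^{(2)}]|^2$ for all $W\in\cK$. By Plancherel's formula, the total mass of $\nu$ is at most $tM^2A^2/\eta$. Call $K,H\in\cK$ \emph{separated} if
$$
\nu\big(|\cF[K^\circ-H^\circ]|>\delta\big)>\delta^{2k}t .
$$
We show below that every pairwise separated family satisfies \eqref{card}. We can then take for $\cN$ a maximal such family.

\smallskip\noindent{\bf Proof of \eqref{split}.} By maximality, each $K\in\cK$ is not separated from some $H\in\cN$. Put
$$
g=W^{(1)}*W^{(2)}*(K^\circ-H^\circ)^{*k}.
$$
Replacing the factors one at a time gives $\|F_W-g\|_1\le C\eta$. To bound $\|g\|_2$, split the dual group according to whether $|\cF[K^\circ-H^\circ]|\le\delta$ or not. Since $\|W^{(1)}\|_2^2\le At$, we obtain
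$$
\|g\|_2^2\le A^2\delta^{2k}\cdot At+A^2(2A)^{2k}\cdot\delta^{2k}t .
$$

\noindent{\bf Proof of \eqref{card}.} Take $N\ge3$ pairwise separated kernels and put $\zeta=\delta^{2k}\eta/(MA)^2$. Draw $J=\lceil2\zeta^{-1}\log N\rceil$ independent characters from the normalized measure $\nu$. Since $\binom N2e^{-\zeta J}<1$, there is a choice $\chi_1,\dots,\chi_J$ such that
\begin{equation}\label{sep}
\max_{l\le J}\Big|\int(K^\circ-H^\circ)\chi_l\Big|>\delta
\end{equation}
for all distinct members $K,H$ of the family.

On $G\times\{-1,1\}$, with counting measure on the second factor, define the probability densities
$$
u_0(x,z)=\mu(x)/2,\qquad
u(x,z)=\frac{(zK^\circ(x))_+}{A}+\Big(1-\frac{\|K^\circ\|_1}{A}\Big)u_0(x,z).
$$
The Kullback--Leibler divergence satisfies ${\rm KL}(u\|u_0)\le\log(2\Gamma+1)$. Also, the integral of $z\chi_l(x)$ against $u$ equals $A^{-1}\int K^\circ\chi_l$. Let $\Phi$ be the list of the $4J$ functions $\pm z\,{\rm Re}\,\chi_l(x)$ and $\pm z\,{\rm Im}\,\chi_l(x)$, and let $h=\delta/(3A)$.

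Start from $u_0$. As long as some $\phi\in\Phi$ satisfies $\int\phi\,(u-u_i)>h$, let $u_{i+1}$ be the density proportional to $u_ie^{h\phi}$. By Hoeffding's lemma,
$$
{\rm KL}(u\|u_i)-{\rm KL}(u\|u_{i+1})=h\int\phi u-\log\int e^{h\phi}u_i>h^2/2 .
$$
The process therefore stops after at most $b=2h^{-2}\log(2\Gamma+1)$ steps. The final density is determined by the sequence of chosen functions, and it reproduces each $\int\phi u$, $\phi\in\Phi$, to within $h$. Two kernels with the same sequence would violate \eqref{sep}, because $2\sqrt2Ah<\delta$. Hence
$$
\log N\le b\log(4J+1)\le b\log(13\zeta^{-1}\log N).
$$
The inequality $b\log x\le x/2+b\log(2b)$ with $x=\log N$ gives $\log N\le2b\log(26b/\zeta)$, which implies \eqref{card}.
\epr

\section{Oracle inequality for signed kernels}\label{s3}

To choose among finitely many candidates we use a weighted form of the minimum distance rule of Devroye and Lugosi (2001, Chapter 6). Fix a countable set $\mathcal D$ of densities that is $L_1$ dense in the set of all densities. Our aggregates take values in $\mathcal D$, so no measurability issue arises when they are iterated.

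\begin{lemma}\label{select}
Given $f_1,\dots,f_N\in L_1(G)$, there is an estimator $\hat f\in\mathcal D$ based on $\ell$ observations such that, for every density $p$,
$$
\|\hat f-p\|_1\le\min_{i\le N}\Big\{6\|f_i-p\|_1+12\sqrt{\log(2i)/\ell}\Big\}+2Z,
$$
where $Z\ge0$ and $\Pr(Z>x)\le e^{-\ell x^2/2}$ for all $x>0$.
\end{lemma}
\pf Normalize the positive part of $f_i$ to a density (use any density if it vanishes). Let $g_i$ be the first element of $\mathcal D$ within distance $1/\ell$ of the result. Then $\|g_i-p\|_1\le2\|f_i-p\|_1+1/\ell$. Put $h_{ij}={\rm sign}(g_i-g_j)$, $w_i=2\sqrt{\log(2i)/\ell}$ and
\begin{align*}
D_i&=w_i+\max_j\Big\{\Big|\int h_{ij}g_i-\int h_{ij}\,dP_\ell\Big|-w_j\Big\},\\
Z&=\max_{i,j}\Big(\Big|\int h_{ij}\,d\xi_\ell\Big|-w_i-w_j\Big)_+ .
\end{align*}
Hoeffding's inequality and a union bound give the tail bound for $Z$. Let $\hat f=g_{\hat\imath}$, where $\hat\imath$ minimizes $D_i$. For every $i$,
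$$
\|g_{\hat\imath}-g_i\|_1\le D_{\hat\imath}+D_i\le2D_i\le2\|g_i-p\|_1+4w_i+2Z,
$$
and the triangle inequality completes the proof.
\epr

\begin{theorem}\label{signed}
For every $A\ge1$ and $\eps>0$ there is a constant $C=C(A,\eps)$ with the following property. For any $n\ge1$, $M\ge2$ and any kernels with $\|K_j\|_1\le A$, there is an aggregate $\tilde p_n$ such that, for every density $p$,
\begin{equation}\label{oi1}
R_n(\tilde p_n,p)\le C\Big\{\min_{\lambda\in\Lambda^M}R_n(K_\lambda,p)+n^{-1/2+\eps}\log M\Big\}.
\end{equation}
Moreover, for $x>0$, the probability that $\|\tilde p_n-p\|_1$ exceeds the right side of \eqref{oi1} by more than $x$ is at most $2e^{-nx^2/C}$.
\end{theorem}
\pf The distance between two densities is at most $2$, so we may assume that $n$ is large. Put $m=\lfloor n/2\rfloor$, $k=\lceil2/\eps\rceil$ and $\delta=m^{-3/(2k)}$.

\smallskip\noindent{\bf Construction.} Let $\rho$ run over the numbers $2^lm^{-1/2}$, $l=0,1,\dots$, that do not exceed $1/(160A)$. Let $t$ run over all integer powers of $2$. Define
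$$
\cK(\rho,t)=\Big\{K_\lambda:\ \alpha_{K_\lambda}(t)\le20A\rho,\quad
\alpha_{K_\lambda}\Big(\frac t{8mA}\Big)\ge\frac14\Big\}.
$$
When this set is nonempty, apply Lemma~\ref{net} to it with $\eta=20A\rho$, $\mu=\bar K/\|\bar K\|_1$ and $\Gamma=3MA$, where $\bar K=\sum_j|K_j|$. The second condition in \eqref{dom} holds because $|K_\lambda|\le\bar K\le\Gamma\mu$. For each $H$ in the resulting family, form from the first $m$ observations the candidate
\begin{equation}\label{cand}
\big(Q(H)*P_m-\rho\tau\big)_+,\qquad\text{where }\tau=\frac{t}{8m^2A^2}.
\end{equation}
Add one fixed density to the list. The aggregate $\tilde p_n$ is obtained by applying Lemma~\ref{select} with the remaining $n-m$ observations.

\smallskip\noindent{\bf Number of candidates.} If $K\in\cK(\rho,t)$, then $|K|$ has mass at least $1/8$ on $\{t/(8mA)<|K|\le t\}$. The set $\{\bar K>16MAt\}$ has measure at most $1/(16t)$, so it carries at most $1/16$ of that mass. Thus $\bar K$ has mass at least $1/16$ on
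$$
\{t/(8mA)<\bar K\le16MAt\}.
$$
A point of $G$ lies in at most $C\log(Mn)$ of these sets, and $\|\bar K\|_1\le MA$. Hence at most $CM\log(Mn)$ values of $t$ occur. By \eqref{card}, the total number $N$ of candidates satisfies
\begin{equation}\label{N1}
\log(2N)\le Cn^{3/k}\log M\,\log(Mn)\le Cn^{2\eps}(\log M)^2 .
\end{equation}

\noindent{\bf A good candidate.} Let $K=K_\lambda$ attain $r_m(p)$, and let $\rho$ be the smallest number $2^lm^{-1/2}$, $l\ge0$, with $\rho\ge r_m(p)$. By \eqref{size}, $\rho\le C(r_n(p)+n^{-1/2})$. If $\rho>1/(160A)$ the theorem is trivial, so assume the contrary. Lemma~\ref{height} gives
\begin{equation}\label{prod}
\alpha_K(t')\beta_p(\tau')\le10A\rho\qquad\text{whenever }t'\ge mA\tau' .
\end{equation}
Let $\theta>0$ be a median of $p(X_1)$, and let $t$ be the power of $2$ in $[mA\theta,2mA\theta)$. Since $\beta_p(\theta)\ge1/2$, we have $\alpha_K(t)\le20A\rho$. The set $S=\{p\ge\theta\}$ satisfies $P(S)\ge1/2$ and $\theta|S|\le P(S)$. By \eqref{bv},
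$$
P(S)-\rho\le\int_SK*p\le\frac\theta4|S|+\alpha_K(\theta/4).
$$
It follows that $\alpha_K(t/(8mA))\ge\alpha_K(\theta/4)\ge1/4$. Therefore $K\in\cK(\rho,t)$. A second use of \eqref{prod}, with $t'=t/(8mA)$, gives
\begin{equation}\label{low}
\beta_p(\tau)\le40A\rho .
\end{equation}

Let $H$ be the kernel assigned to $K$ by Lemma~\ref{net}. Insert \eqref{split} into \eqref{identity}. Use \eqref{bv} for the first two terms, and the bounds $\|H*\xi_m\|_1\le2A$ and $\|H*p-p\|_1\le2A$ for the other two. We get
$$
Q(H)*P_m=p+f+g,\qquad E\|f\|_1\le C\rho,\qquad
\|g\|_2\le C\delta^k\sqrt t\le C\rho\sqrt\tau .
$$
On $\{p>\tau\}$, which has measure at most $1/\tau$, the function $|(p+g-\rho\tau)_+-p|$ is at most $|g|+\rho\tau$. On $\{p\le\tau\}$ it is at most $p+g^2/(\rho\tau)$. By \eqref{low}, the expected error of the candidate \eqref{cand} is at most
$$
E\Big\{\|f\|_1+\frac{\|g\|_2}{\sqrt\tau}+\rho+\beta_p(\tau)+\frac{\|g\|_2^2}{\rho\tau}\Big\}\le C\rho .
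$$
Lemma~\ref{select} and \eqref{N1} now give \eqref{oi1}. Changing one observation changes the error of this candidate by at most $C/m$. The deviation bound thus follows from the bounded differences inequality and the tail bound for $Z$.
\epr

\section{Iterated aggregates for probability kernels}\label{s4}

For probability kernels the remainder can be brought close to the price of model selection. The idea is to halve the error of a preliminary estimator $q$. This requires only that $\|F_K\|_1$ and $\|F_H\|_1$ be less than a small constant. Moreover, $q$ tells us where good kernels are concentrated, which allows a much smaller value of $\Gamma$ in Lemma~\ref{net}.

In this section $K_1,\dots,K_M$ are probability kernels, $0<\eps\le1$, and
$$
\psi_n=\sqrt{(\log M)^{1+\eps}/n}.
$$

\begin{lemma}\label{halve}
There is $c=c(\eps)\in(0,1/2)$ with the following property. Given a density $q$, an integer $m\ge1$ and a number $\rho$ with $\psi_m/c\le\rho\le c$, there is an estimator $q'\in\mathcal D$ based on $2m$ observations such that
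$$
\Pr\big(\|q'-p\|_1>\rho\big)\le2e^{-cm\rho^2}
$$
for every density $p$ satisfying $\|q-p\|_1\le2\rho$ and $r_m(p)\le c\rho$.
\end{lemma}
\pf Choose $k$ with $2/k+1/(1+\eps)\le1$. We will choose $\eta\le1/5$ small in terms of $k$, and then $c$ small in terms of $\eta$ and $\eps$. Put $D=m\rho^2\ge1$ and
$$
\cK=\{K_\lambda:\ R_m(K_\lambda,q)\le5\rho\}.
$$
This set does not depend on $p$. If it is empty, choose $q'$ arbitrarily. For $p$ as in the statement, \eqref{lip} shows that $\cK$ contains a kernel $K$ attaining $r_m(p)$, and that
\begin{equation}\label{nine}
R_m(H,p)\le9\rho,\qquad\forall\,H\in\cK .
\end{equation}

Let $\tau>0$ be an $\eta$-quantile of $q(Y)$, where $Y$ has density $q$. Then $\beta_q(\tau)\ge\eta$, and $S=\{q\ge\tau\}$ satisfies $\int_Sq\ge1-\eta$ and $|S|\le1/\tau$. Put $t=(70/\eta^2)^2D\tau$. For $c\le\eta^2/70$, Lemma~\ref{height} applied to $q$ gives
\begin{equation}\label{tall}
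\alpha_H(t)\le\frac{35\rho}{\eta}\Big(1+\sqrt{m\tau/t}\Big)\le\eta,\qquad\forall\,H\in\cK .
\end{equation}

Consider the set of shifts
$$
V=\{z\in G:\ \Pr(Y+z\in S)\ge1/2\}.
$$
By Fubini's theorem, $|V|\le2|S|\le2/\tau$. Let $F$ be a convolution of at most $k+2$ elements of $\cK$. It is a probability density, and by \eqref{bv} we have $\|F*q-q\|_1\le5(k+2)\rho\le\eta$ for small $c$. Hence
\begin{equation}\label{stay}
\int_{G\setminus V}F\le2\int F(z)\Pr(Y+z\notin S)\,dz=2\int_{G\setminus S}F*q\le4\eta .
\end{equation}
By \eqref{tall} and \eqref{stay}, condition \eqref{dom} holds with $5\eta$ in place of $\eta$, with $\mu=\ind_V/|V|$ and with $\Gamma=3+2t/\tau$. Let $\cN$ be the family given by Lemma~\ref{net} for $\delta^k=\eta\sqrt{\tau/t}$. Form the candidates $Q(H)*P_m$, $H\in\cN$, from the first $m$ observations. Obtain $q'$ from Lemma~\ref{select} using the other $m$.

Let $H\in\cN$ be assigned to $K$, and let $W\in\{K,H\}$. On $V$ we bound $F_W$ by \eqref{split} and the Cauchy--Schwarz inequality. Outside $V$ we expand $F_W$ into $2^k$ signed convolutions and use \eqref{stay}. This gives
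$$
\|F_W\|_1\le C\eta+C\delta^k\sqrt{t|V|}+2^{k+2}\eta\le C\eta ,
$$
where $C$ depends only on $k$. By \eqref{identity}, \eqref{bv} and \eqref{nine},
\begin{equation}\label{small}
E\|Q(H)*P_m-p\|_1\le C(c+\eta)\rho\le\rho/24
\end{equation}
for $\eta$ and $c$ small enough. Fix such an $\eta$.

Since $t/\tau$ is a constant multiple of $D$, and $\log M\le(c^2D)^{1/(1+\eps)}$, inequality \eqref{card} gives
$$
\log(2\,{\rm card}(\cN))\le CD^{1/k}\log^2(2D)\log M\le CD^{2/k}\log M\le Cc^{2/(1+\eps)}D .
$$
For small $c$, the square root term in Lemma~\ref{select} is thus at most $\rho/4$. Consequently
$$
\|q'-p\|_1\le6\|Q(H)*P_m-p\|_1+\rho/4+2Z .
$$
The lemma follows from \eqref{small}, the bounded differences inequality and the tail bound for $Z$, after decreasing $c$ once more.
\epr

\begin{theorem}\label{positive}
For every $\eps\in(0,1]$ there is a constant $C=C(\eps)$ with the following property. For any $n\ge1$ and $M\ge2$ with $\log M\le n^{1/3}$, and any probability kernels $K_1,\dots,K_M$, there is an aggregate $\tilde p_n$ such that, for every density $p$,
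\begin{equation}\label{oi2}
R_n(\tilde p_n,p)\le C\bigg\{\min_{\lambda\in\Lambda^M}R_n(K_\lambda,p)+\sqrt{\frac{(\log M)^{1+\eps}}n}\bigg\}.
\end{equation}
\end{theorem}
\pf Let $c$ be as in Lemma~\ref{halve}, and let $s_0=s_0(\eps)>0$ be a small constant. We may assume that $n$ is large and that $\max\{r_n(p),\psi_n\}\le s_0/2$, since otherwise \eqref{oi2} is trivial. Take three disjoint subsamples of size $\lfloor n/3\rfloor$.

From the first subsample construct the aggregate $q_*$ of Theorem~\ref{signed}, with $A=1$ and with $1/10$ in place of $\eps$. Its remainder is $O(n^{-1/15})$. By \eqref{size}, for $s_0$ small and $n$ large,
\begin{equation}\label{pilot}
\Pr(\|q_*-p\|_1>c)\le2e^{-n/C}.
\end{equation}

For each $s\in[\psi_n,s_0]$ we now construct an estimator whose risk is at most $Cs$ whenever $r_n(p)\le s$. Put
$$
m_i=\lceil2^{-i-3}n\rceil,\qquad\rho_i=24\cdot2^is/c .
$$
Let $i_0$ be the largest $i$ with $\rho_i\le c$. Then $2\rho_{i_0}>c$, and $i_0\ge1$ for small $s_0$. Since $i_0=O(\log n)$, the second subsample contains disjoint blocks of sizes $2m_1,\dots,2m_{i_0}$. If $r_n(p)\le s$, then \eqref{size} and the definitions give
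$$
r_{m_i}(p)\le c\rho_i,\qquad\psi_{m_i}\le c\rho_i,\qquad cm_i\rho_i^2\ge2^i .
$$
The last two inequalities do not involve $p$.

Start from $q=q_*$. For $i=i_0,i_0-1,\dots,1$, apply Lemma~\ref{halve} to $(q,m_i,\rho_i)$ with the $i$th block. Replace $q$ by $q'$ if $\|q'-q\|_1\le3\rho_i$, and keep $q$ otherwise. Call the final value $q^{(s)}$.

Suppose that step $i$ starts with error at most $2\rho_i$. With conditional probability at least $1-2e^{-2^i}$ we have $\|q'-p\|_1\le\rho_i$. In that case $q'$ is accepted, and the next step starts with error at most $\rho_i=2\rho_{i-1}$. If the first failure occurs at step $i$, the acceptance rule ensures that the final error is at most $2\rho_i+3\sum_{l\le i}\rho_l\le8\rho_i$. Together with \eqref{pilot}, this gives
$$
E\|q^{(s)}-p\|_1\le\rho_1+16\sum_{i\ge1}\rho_ie^{-2^i}+4e^{-n/C}\le Cs .
$$

Finally, let $s_l=2^{l-1}\psi_n$ for those $l\ge1$ with $s_l\le s_0$. Apply Lemma~\ref{select} to the list $q^{(s_1)},q^{(s_2)},\dots$ using the third subsample. Let $l$ be the first index with $s_l\ge r_n(p)$. Then $s_l\le2\max\{r_n(p),\psi_n\}$ and $\sqrt{\log(2l)/n}\le Cs_l$, which proves \eqref{oi2}.
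\epr

\section{Lower bounds and nearly optimal aggregation}\label{s5}

We now show that a remainder of order $\sqrt{\log M/n}$ cannot be avoided, whatever the leading constant. The least favorable densities contain a weak oscillation of unknown frequency.

\begin{theorem}\label{lower}
Let $G=\R$, $16\le M\le e^n$ and $a=\sqrt{\log M/(2n)}$. There are densities $p_1,\dots,p_M$ such that every estimator $\bar p_n$ satisfies
\begin{equation}\label{fano}
\max_jR_n(\bar p_n,p_j)\ge a/8,
\end{equation}
while for every integer $L\ge2$ there are probability kernels $K_1,\dots,K_M$ with
\begin{equation}\label{good}
R_n(K_j,p_j)\le a/L+CLn^{-2/5},\qquad j=1,\dots,M .
\end{equation}
The same holds with $n^{-1/2}$ in place of $n^{-2/5}$ for probability kernels on the circle $\R/\mathbb Z$, and for signed kernels on $\R$ with $\|K_j\|_1\le C$. Here $C$ is an absolute constant.
\end{theorem}
\pf Let $p_0$ be the density proportional to $(\sin(x/4)/x)^4$. It is even, has a finite second moment and integrable derivatives, and its characteristic function vanishes outside $[-1,1]$. Put $\nu_j=n+j$ and
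\begin{equation}\label{pj}
p_j(x)=p_0(x)\big(1+a\cos(2\pi\nu_jx)\big).
\end{equation}
The functions $1$ and $\sqrt2\cos(2\pi\nu_jx)$, $j\le M$, are orthonormal in $L_2(p_0\,dx)$. Hence each $p_j$ is a density and ${\rm KL}(p_j\|p_0)\le a^2/2$. Integrating against $\cos(2\pi\nu_jx)$ shows that $\|p_i-p_j\|_1\ge a/2$ for $i\ne j$. By Fano's inequality, every test between the $p_j$ has average error probability at least
$$
1-\frac{na^2/2+\log2}{\log M}\ge\frac12 .
$$
This gives \eqref{fano}.

Let $\Phi_L(x)=\sum_{|l|<L}(1-|l|/L)e^{2\pi ilx}$ be the Fej\'er kernel, so that $0\le\Phi_L\le L$. With $h=n^{-1/5}$, put
$$
W(x)=h^{-1}p_0(x/h),\qquad K_j(x)=W(x)\Phi_L(\nu_jx).
$$
Since $2\pi\nu_j>1+1/h$, a comparison of Fourier transforms gives $\int K_j=1$ and
$$
K_j*p_j(x)=(W*p_0)(x)\big(1+a(1-1/L)\cos(2\pi\nu_jx)\big).
$$
The bias is therefore at most $2\|W*p_0-p_0\|_1+a/L\le Ch^2+a/L$. For the stochastic term, the Cauchy--Schwarz inequality gives
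$$
E\|K_j*\xi_n\|_1\le\int\sqrt{K_j^2*p_j/n}
\le\Big(\frac\pi n\int(1+x^2)\,K_j^2*p_j(x)\,dx\Big)^{1/2}\le\frac{CL}{\sqrt{nh}},
$$
where $K_j^2$ is the pointwise square. This proves \eqref{good}.

On the circle take $p_0=W=1$. For signed kernels on $\R$, take for $W$ a fixed even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\|K_j\|_1\le C$, because $\Phi_L(\nu_j\,\cdot)$ has integral one over every interval of length one. In both cases $W*p_0=p_0$ and the stochastic term is at most $CL/\sqrt n$.
\epr

Suppose that \eqref{C} holds for all families of $M$ probability kernels with some leading constant $C_0\ge1$. Taking $L=\lceil16C_0\rceil$ gives
$$
\Delta_{n,M}\ge\frac1{32}\sqrt{\frac{\log M}{2n}}
$$
for $M\le e^n$. On the circle this holds once $M$ exceeds a constant depending on $C_0$. On the line it holds once $n^{-1/5}\log M$ exceeds such a constant. So the remainder in Theorem~\ref{positive} is optimal up to the factor $(\log M)^{\eps/2}$. In the same way, when $A$ exceeds an absolute constant, the power of $n$ in Theorem~\ref{signed} is optimal up to $\eps$.

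\section{Aggregation of all kernels}\label{s6}

From now on $G=\R^d$. Devroye and Penrod (1984) proved that, for a fixed density on the line and a fixed nonnegative kernel shape, the $L_1$ risk is asymptotically at least of order $n^{-2/5}$. We need a version that is uniform in both the density and the kernel.

We use the following consequence of a theorem of Rogozin (1987); see Bobkov and Chistyakov (2014). If $l$ independent real random variables have densities bounded by $b$, then their sum has a density bounded by $b\sqrt{2/l}$.

\begin{lemma}\label{floor}
There is an absolute constant $c_0>0$ such that $R_n(K,p)\ge c_0n^{-2/5}$ for all $n,d\ge1$, all densities $p$ and all probability kernels $K$ on $\R^d$.
\end{lemma}
\pf Passing to the first marginal does not increase the risk, so let $d=1$. Put $\rho=\max\{R_n(K,p),n^{-1/2}\}$ and suppose first that $\rho\le1/256$. Let $\theta$ be a median of $p(X_1)$ and let $t=56^2n\rho^2\theta$. Lemma~\ref{height} gives $\alpha_K(t)\le1/2$. Thus $K$ is an equal mixture of two densities, the first of which is bounded by $2t$.

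Let $j=\lfloor1/(8\rho)\rfloor\ge32$. Then $\|K^{*j}*p-p\|_1\le1/8$ by \eqref{bv}. Expand $K^{*j}$ as a mixture. By Chebyshev's inequality, the terms containing fewer than $j/4$ factors of the first kind have total weight at most $1/8$. Each other term is a density bounded by $6t/\sqrt j$. Integrating over $\{p\ge\theta\}$, a set of measure at most $1/\theta$, we get
$$
\frac12\le\frac18+\frac18+\frac{6t}{\theta\sqrt j}.
$$
Hence $n\rho^{5/2}\ge1/C$. This is also true when $\rho>1/256$. For $n$ larger than an absolute constant it forces $\rho>n^{-1/2}$, so that $\rho=R_n(K,p)$. Smaller values of $n$ are covered by the monotonicity in \eqref{size}.
\epr

\begin{corollary}\label{pure}
Let $0<\kappa<1/5$ and $\log M\le n^\kappa$. For any probability kernels $K_1,\dots,K_M$ on $\R^d$ there is an aggregate $\tilde p_n$ such that, for every density $p$,
$$
R_n(\tilde p_n,p)\le C(\kappa)\min_{\lambda\in\Lambda^M}R_n(K_\lambda,p).
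$$
For $d=1$ and $\kappa>1/5$, no finite constant has this property for all $n$.
\end{corollary}
\pf Apply Theorem~\ref{positive} with $\eps$ such that $\kappa(1+\eps)\le1/5$. The remainder is then at most $n^{-2/5}$, and Lemma~\ref{floor} absorbs it. For the second assertion we may assume $\kappa\le1$. Take $M=\lfloor\exp(n^\kappa)\rfloor$ in Theorem~\ref{lower}. Then $an^{2/5}\to\infty$, so the constant would have to be at least $L/8$ for every $L$.
\epr

We turn to Problem (K). For $T\ge2$ define
$$
\omega_p(T)=\Pr(|X_1|_\infty>T)+\sup_{|h|_\infty\le1/T}\|p(\cdot-h)-p\|_1 .
$$
For every density, $\omega_p(T)\to0$ as $T\to\infty$. Let $U$ be the uniform density on $[-1/T,1/T]^d$, and let
$$
\mathcal G=(dnT)^{-1}\mathbb Z^d\cap[-2nT,2nT]^d .
$$
Note that $\log{\rm card}(\mathcal G)\le Cd\log(dnT)$.

\begin{lemma}\label{grid}
For every kernel with $\|K\|_1\le A$ there is a kernel $K'=\sum_{y\in\mathcal G}w_yU(\cdot-y)$ with $\sum_y|w_y|\le A$ such that, for every density $p$,
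\begin{equation}\label{disc}
R_n(K',p)\le2R_n(K,p)+6A\big(\omega_p(T)+1/n\big).
\end{equation}
If $K$ is a probability kernel, the weights can be taken nonnegative with sum one.
\end{lemma}
\pf Let $\chi(x)=(1-|x|_\infty/(nT))_+$ and $e=1/n+\Pr(|X_1|_\infty>T)$. For $|y|_\infty\le T$ we have $|\chi(x-y)-\chi(x)|\le1/n$. Hence
$$
E\|(\chi K)*P_n-\chi\cdot(K*P_n)\|_1\le Ae,\qquad\|\chi p-p\|_1\le e,
$$
and so $R_n(\chi K,p)\le R_n(K,p)+(A+1)e$. Convolving $\chi K$ with $U$ increases the risk by at most $\|U*p-p\|_1$, which is bounded by the second term of $\omega_p(T)$.

Now move the mass of $\chi K$ to the nearest points of $\mathcal G$ before convolving with $U$. Since $\|U(\cdot-y)-U\|_1\le dT|y|_\infty$, this changes the kernel by at most $A/n$ in $L_1$. The resulting kernel $K'$ has risk at most half of the right side of \eqref{disc}.

If $K$ is a probability kernel, then $w_y\ge0$ and $0\le1-\sum_yw_y\le R_n(K',p)$. Adding the missing mass at any point of $\mathcal G$ at most doubles the risk.
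\epr

Applying Theorem~\ref{signed} to the kernels $\pm AU(\cdot-y)$, $y\in\mathcal G$, gives the following inequality. It covers at once all bandwidth matrices and all kernel shapes and orders with a given bound on the $L_1$ norm.

\begin{corollary}\label{allsigned}
For any $A\ge1$, $\eps>0$ and $T\ge2$ there is an estimator $\tilde p_n$ such that, for every density $p$ on $\R^d$,
$$
R_n(\tilde p_n,p)\le C(A,\eps)\Big\{\inf_{\|K\|_1\le A}R_n(K,p)+\omega_p(T)+n^{-1/2+\eps}\,d\log(dnT)\Big\}.
$$
\end{corollary}

For probability kernels we can determine how fast $\omega_p$ has to decay. For $\gamma,B>0$, let $\mathcal L(\gamma,B)$ be the class of densities on $\R^d$ such that
$$
\omega_p(T)\le B(\log T)^{-\gamma},\qquad\forall\,T\ge2 .
$$
Put $R_n^*(p)=\inf_KR_n(K,p)$, where the infimum is over all probability kernels.

\begin{theorem}\label{all}
{\rm(i)} Let $\gamma>2$ and $d\ge1$. There are estimators $\tilde p_n$ such that, for every $B>0$,
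$$
\limsup_{n\to\infty}\ \sup_{p\in\mathcal L(\gamma,B)}\frac{R_n(\tilde p_n,p)}{R_n^*(p)}\le C(\gamma),
$$
where $C(\gamma)$ depends neither on $B$ nor on $d$.

{\rm(ii)} Let $0<\gamma<2$ and $d=1$. If $B$ exceeds an absolute constant, then
$$
\lim_{n\to\infty}\ \inf_{\bar p_n}\ \sup_{p\in\mathcal L(\gamma,B)}\frac{R_n(\bar p_n,p)}{R_n^*(p)}=\infty,
$$
where the infimum is over all estimators.
\end{theorem}
\pf (i) Choose $2/(5\gamma)<\kappa'<\kappa<1/5$ and $T=\exp(n^{\kappa'})$. For large $n$ we have $\log{\rm card}(\mathcal G)\le n^\kappa$. Apply Corollary~\ref{pure} to the kernels $U(\cdot-y)$, $y\in\mathcal G$. By Lemma~\ref{grid}, for all $p\in\mathcal L(\gamma,B)$,
$$
R_n(\tilde p_n,p)\le C(\kappa)\big\{2R_n^*(p)+6Bn^{-\kappa'\gamma}+6/n\big\}.
$$
The last two terms are $o(n^{-2/5})$, and Lemma~\ref{floor} gives the result.

(ii) Use the densities \eqref{pj} with $M=\lceil\exp(n^{1/(2\gamma+1)})\rceil$. For large $n$ we have $M\le e^n$, $\nu_j\le2M$ and $a\le(\log M)^{-\gamma}$. Moreover,
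$$
\omega_{p_j}(T)\le C/T+a\min(2,4\pi M/T).
$$
For $T\le M^2$ the last term is at most $8(\log T)^{-\gamma}$, and for $T>M^2$ it is at most $4\pi T^{-1/2}$. So all the $p_j$ belong to $\mathcal L(\gamma,B)$ when $B$ exceeds an absolute constant.

Now $a$ is of order $n^{-\gamma/(2\gamma+1)}$, and $\gamma<2$ implies $an^{2/5}\to\infty$. By \eqref{fano} and \eqref{good}, the lower limit of the minimax ratio is at least $L/8$. Since $L$ is arbitrary, the ratio tends to infinity.
\epr

Theorem~\ref{all} may be compared with the bandwidth sel
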